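\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The Bayes Risk of Stochastic Optimization\\ on High-Dimensional Gaussian Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well a latent, non-convex loss can be minimized from noisy gradients, when the loss is an isotropic Gaussian polynomial in high dimension. For every sample budget, the best expected loss over all adaptive algorithms converges to the value of a deterministic variational problem, and Kalman filtering methods with look-ahead queries approach it. The optimal rate of convergence has a phase transition. With $T$ the number of samples divided by the noise variance, the rate is $1/T$ on simple landscapes and exactly of order $\log^2 T/T$ on rugged ones. We find the sharp constant for all simple landscapes and all cubic ones. On rugged landscapes, we also show that any algorithm whose query path has bounded kinetic energy is limited to the rate $n^{-2/3}$ with $n$ samples. As a result, stochastic gradient descent, momentum and Adam with the usual decaying learning rates are polynomially suboptimal, however their iterates are averaged.
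\end{abstract}

\section{Introduction}

A stochastic optimizer never sees the loss $f$ that it minimizes. It chooses points $X_1,X_2,\dots$, receives mini-batch gradients
\begin{equation}\label{eq:minibatch}
 g_i=\nabla f(X_i)+\sigma d^{-1/2}\zeta_i ,\qquad \zeta_i\sim N(0,I_d)\ \text{independent},
\end{equation}
and finally returns a point $\hat x$. Once $f$ is given a prior, the choice of algorithm becomes a control problem under partial information. One can then ask which algorithm is best, and how good it is.

\citet{casgrain2019} proposed this point of view and derived forward-backward equations for the optimal control. He recovered SGD, Kalman gradient descent and momentum by postulating that $\nabla f(X_t)$ is a Brownian motion or a linear diffusion, whatever path the optimizer takes. Under a prior on the function $f$ itself, the law of the gradients depends on the path. The optimizer must then decide where to look as well as where to go, and these two decisions interact.

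This paper solves the resulting problem, with the terminal loss as objective, in the high-dimensional limit for isotropic Gaussian polynomials. These priors are the mixed $p$-spin models, a standard family of random non-convex losses. The filtering step of the earlier models survives. However, on a rugged landscape the optimizer has to keep sampling far from its current iterate, and methods with decaying steps cannot do so.

\subsection{Related Work}

The framework of \citet{casgrain2019} extends the variational treatment of deterministic methods by \citet{wibisono2016}. Other filtering interpretations appear in \citet{vuckovic2018} and \citet{aitchison2020}. Average-case optimal methods for random quadratics with exact gradients were found by \citet{pedregosa2020}, and optimal first-order methods for certain estimation problems by \citet{celentano2020}. \citet{benning2026} prove that gradient span algorithms follow deterministic loss curves on high-dimensional Gaussian functions. Their setting excludes gradient noise and coordinate-wise methods such as Adam \citep{kingma2015}.

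The closest results come from spin glass theory. With exact access to $f$, algorithms built from orthogonal increments reach an explicit level $-\ALG$ \citep{subag2021,montanari2019,elalaoui2021,sellke2024}, and no algorithm that is Lipschitz in the coefficients of $f$ goes lower \citep{huang2022,huang2023}. We borrow the orthogonal increments and the dual weight $w$ of Section~\ref{sec:rates} from these works. They do not treat noisy gradients, and to our knowledge neither the optimal value at a finite noise budget nor the optimal rate was known.

Our rate analysis uses ideas from two other fields. From experimental design we take the representation of a linear functional by point evaluations \citep{elfving1952}. From the private release of running sums we take the binary tree \citep{dwork2010,chan2011}, the square-root factorization \citep{fichtenberger2023}, and singular value lower bounds \citep{li2013,henzinger2023}. Extrapolated gradient queries were used for variance reduction by \citet{arnold2019} and \citet{cutkosky2020}.

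\subsection{Contribution}

We prove three results. In each of them the lower bound on the loss holds for all adaptive algorithms, with no restriction on memory, computation or stability. First, we identify the limiting Bayes value at every noise budget. Second, we determine the optimal rate of convergence for every prior in the family: ruggedness of the landscape costs a factor of order $\log^2T$ over the classical rate. Third, we bound the rate in terms of the optimizer's kinetic energy, and show that the bound is sharp up to one logarithm whenever the loss has a quadratic term. This gives a polynomial separation between the optimal method and standard ones.

\subsection{Paper Structure}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:variational} states the limiting variational problem and describes the algorithms that solve it. Section~\ref{sec:rates} gives the optimal rates, and Section~\ref{sec:discrete} treats discrete algorithms and kinetic energy. All proofs are in the appendices.

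\section{A Gaussian Model for Stochastic Optimization}
\label{sec:model}

Fix a polynomial $\xi(s)=\sum_{p=1}^D c_ps^p$ with $c_p\ge0$ and $c_D>0$. The loss is the centered Gaussian function on the unit ball of $\R^d$ with
\[
 \E[f(x)f(y)]=d^{-1}\xi(\ip xy).
\]
With this scaling, $\min f$ and $|\nabla f|$ are of order one. The optimizer observes its gradients in white noise,
\begin{equation}\label{eq:obs}
 dY_t=\nabla f(X_t)\,dt+d^{-1/2}dW_t,\qquad 0\le t\le T,
\end{equation}
where $W$ is a Brownian motion in $\R^d$ independent of $f$. Let $\F_t$ be generated by $(Y_s)_{s\le t}$ and an independent random seed.

An \emph{admissible optimizer} consists of a query process $X$ and an $\F_T$-measurable output $\hat x$, both in the unit ball. The process $X$ is constant on the cells of a deterministic finite partition of $[0,T]$, and its value on a cell is known at the start of that cell. The partition may depend on $d$ and be arbitrarily fine. The \emph{Bayes value} is
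\[
 V_d(T)=\sup\E[-f(\hat x)],
\]
where the supremum runs over admissible optimizers.

Holding $X$ fixed for time $\sigma^{-2}$ produces one sample~\eqref{eq:minibatch}. Every algorithm that uses $n$ such samples is therefore admissible with $T=n/\sigma^2$. This includes large batches, with $n$ and $\sigma$ fixed, and online algorithms, with $n$ and $\sigma^2$ both proportional to $d$.

\section{The Limiting Variational Problem}
\label{sec:variational}

The limit is described by a scalar filtering problem. On a Euclidean space, let $z$ be the centered Gaussian function with covariance $\xi'(\ip y{y'})$. It models one typical coordinate of $\sqrt d\,\nabla f$. For a finitely supported measure $\nu=\sum_i\tau_i\delta_{y_i}$, suppose that each $z(y_i)$ is observed with independent Gaussian noise of variance $1/\tau_i$. The part of the variance of $z(y)$ explained by these observations is
\begin{equation}\label{eq:explained}
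 A_\nu(y)=k^\top\big(Q+\diag(1/\tau_i)\big)^{-1}k,\qquad
 k_i=\xi'(\ip y{y_i}),\quad Q_{il}=\xi'(\ip{y_i}{y_l}).
\end{equation}

A \emph{plan} with budget $T$ consists of the following deterministic objects:
\begin{itemize}
\item Euclidean spaces $\{0\}=H_0\subseteq H_1\subseteq\dots\subseteq H_r$ and a point $x$ in the unit ball of $H_r$;
\item finitely supported measures $\nu_j$ on the unit ball of $H_{j-1}$, for $1\le j\le r$, whose masses sum to at most $T$;
\item numbers $0=b_0\le b_1\le\dots\le b_r$ with $b_j\le a_j:=A_{\nu_1+\dots+\nu_j}(x)$.
\end{itemize}
We write $x_j$ for the projection of $x$ onto $H_j$, and set $v_j=x_j-x_{j-1}$ and $q_j=|x_j|^2$. The \emph{value} of the plan is
\begin{equation}\label{eq:value}
 \J=\sum_{j=1}^r|v_j|\sqrt{b_j-b_{j-1}} .
\end{equation}
Here $x_j$ is the iterate after round $j$, and $\nu_j$ records where that round samples. The number $a_j$ measures how much of the gradient has been learned, and $b_j$ how much has been used. By~\eqref{eq:explained}, $a_j$ depends on $x$ only through $x_{j-1}$.

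\begin{theorem}[Bayes Value]\label{thm:value}
For every $T>0$,
\[
 \lim_{d\to\infty}V_d(T)=V(T):=\sup\{\J:\text{plans with budget }T\}.
\]
Moreover, every plan is realized by an admissible optimizer with $\E[-f(\hat x)]\to\J$, whose queries are an isometric image of those of the plan.
\end{theorem}
\begin{proof}See Appendix~\ref{app:value}.\end{proof}

The optimizer builds an isometry $\iota:H_r\to\R^d$ one round at a time. In round $j$ it samples at the images of the atoms of $\nu_j$. If $\bar g_i$ is the average gradient observed at $\iota y_i$, it then forms
\begin{equation}\label{eq:direction}
 R_j=P^\perp_{\iota H_{j-1}}\sum_i\lambda_i\bar g_i,\qquad \lambda=\big(Q+\diag(1/\tau_i)\big)^{-1}k,
\end{equation}
where the sum is over all atoms used so far, $k$ is evaluated at $y=x_{j-1}$, and $P^\perp_U$ projects onto $U^\perp$. This is the Kalman estimate of the current gradient with the earlier directions removed. The step $\iota v_j$ is a descent direction for $R_j$, at an angle set by $b_j-b_{j-1}$. The weights $\lambda_i$ are deterministic scalars, so coordinate-wise rescaling brings no advantage under an isotropic prior.

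\section{Optimal Rates of Convergence}
\label{sec:rates}

We call the landscape \emph{simple} if $\xi''(1)\le\xi'(1)$ and \emph{rugged} otherwise. Beyond this threshold, the expected number of critical points of $f$ on the sphere is exponential in $d$ \citep{fyodorov2015}. In the rugged case $D\ge3$, and the strictly increasing function $q\xi''(q)-\xi'(q)$ has a unique zero $q_*\in[0,1)$. This zero is positive exactly when $c_1>0$. Define
\begin{equation}\label{eq:alg}
 w(q)=\begin{cases}\xi'(1)^{-1/2}&\text{(simple)},\\ \xi''(\max\{q,q_*\})^{-1/2}&\text{(rugged)},\end{cases}
 \qquad \ALG=\int_0^1\frac{dq}{w(q)} .
\end{equation}
This is the threshold of \citet{huang2022}.

The constants in our rates involve an extremal problem for polynomials. Let $\Pol(H)$ be the space of polynomials on $H$ whose homogeneous parts have degrees in $\{p-1:c_p>0\}$. The function $z$ belongs to it almost surely. Put
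\[
 M_+(q)=\max\big\{\partial_2h(\sqrt q,0):h\in\Pol(\R^2),\ |h|\le1\text{ on the unit disc}\big\},
\]
and let $M_-(q)$ be the same maximum over those $h$ of the form $h(s,t)=t\,g(s)$. Both functions are continuous. For a rugged landscape, set
\begin{equation}\label{eq:constants}
 C_\pm=\frac1{2\pi^2}\Big(\int_{q_*}^1M_\pm(q)\sqrt{-w'(q)}\,dq\Big)^2 .
\end{equation}

\begin{theorem}[Optimal Rate]\label{thm:rate}
The following hold as $T\to\infty$.
\begin{enumerate}
\item[(i)] If the landscape is simple, then
\[
 \ALG-V(T)=\frac{1+o(1)}{2\sqrt{\xi'(1)}\;T}.
\]
\item[(ii)] If the landscape is rugged, then $0<C_-\le C_+<\infty$ and
\[
 (C_--o(1))\frac{\log^2T}{T}\ \le\ \ALG-V(T)\ \le\ (C_++o(1))\frac{\log^2T}{T}.
\]
If $D=3$, then $C_-=C_+$. For $\xi(s)=s^3$ the common value is $16/(9\sqrt6\,\pi^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:lower} and~\ref{app:upper}.\end{proof}

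When the landscape is simple, or $(\xi'')^{-1/2}$ is concave, $-\ALG$ is the limiting minimum of $f$ on the sphere \citep[Propositions 1 and 2]{chen2017}. In these cases $\ALG-V(T)$ is the usual excess loss. In general it is the distance to the best level that any dimension-free budget can approach.

The two regimes differ in when the gradient must be known. The loss of a plan is governed by its gradient estimation error, integrated against the measure $-w'(q)\,dq+w(1)\delta_1$. On a simple landscape only the final error matters, and it is of order $1/T$, as for averaged SGD on strongly convex problems \citep{polyak1992}. On a rugged landscape the error matters along a whole segment of the path. There $z(x_j)$ is a random walk, and tracking all of its partial sums costs two logarithms.

The plans that attain $C_+$ use an unusual form of momentum. To leading order, they measure the change of the gradient at $x_j$ in the direction
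\begin{equation}\label{eq:momentum}
 u_j=\sum_{i\le j}\gamma_{j-i}v_i,\qquad \gamma_k=4^{-k}\binom{2k}k\sim\frac1{\sqrt{\pi k}} .
\end{equation}
The weights on past steps decay as a power law, and the momentum determines where to sample.

\section{Discrete Algorithms and Kinetic Energy}
\label{sec:discrete}

We now fix $\sigma>0$ and consider algorithms that draw $n$ samples~\eqref{eq:minibatch}. The action of \citet{casgrain2019} charges an optimizer for its kinetic energy, which we treat as a constraint. For $1\le\K\le\infty$, define
\[
 \mathcal R_d(n,\K)=\ALG-\sup\Big\{\E[-f(\hat x)]:\ \E\sum_{i<n}|X_{i+1}-X_i|^2\le\K\Big\}.
\]
The output $\hat x$ may be any function of the data with values in the unit ball.

\begin{theorem}[Rate and Kinetic Energy]\label{thm:kinetic}
Suppose that the landscape is rugged. There are $c,C,n_0>0$, depending only on $\xi$ and $\sigma$, such that for $n\ge n_0$ and $1\le\K\le\infty$,
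\[
 \liminf_{d\to\infty}\mathcal R_d(n,\K)\ \ge\ c\Big(\frac{\log^2n}{n}+\frac1{(n^2\K)^{1/3}}\Big).
\]
If $\K=\infty$ or $c_2>0$, then also
\[
 \limsup_{d\to\infty}\mathcal R_d(n,\K)\ \le\ C\Big(\frac{\log^2n}{n}+\frac{\log n}{(n^2\K)^{1/3}}\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:kinetic}.\end{proof}

Without the constraint, the optimal rate is thus $\log^2n/n$. A method whose $i$-th step has mean square length $O(i^{-2a})$, with $0<a<1/2$, cannot beat $n^{-1+2a/3}$. Projected SGD and fixed-parameter momentum with learning rates $O(i^{-1/2})$ have $\K=O(\log n)$. So does projected Adam with $\beta_1^2<\beta_2$ and rates $O((id)^{-1/2})$, which is the same schedule scaled to the unit ball. The rate of each of these methods is at best $n^{-2/3}(\log n)^{-1/3}$, and no post-processing of their gradients improves it.

\section{Discussion and Future Research Directions}

For isotropic Gaussian priors, the latent control problem separates in high dimension into a Kalman filter and a deterministic choice of where to sample. The second part has no counterpart when the law of the gradients is fixed in advance, and it is the part that sets the rate of convergence.

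Several questions remain. Our constants $C_\pm$ need not agree when $D\ge4$. Theorem~\ref{thm:kinetic} leaves a gap of one logarithm, and its upper bound for finite $\K$ assumes $c_2>0$. All statements let $d\to\infty$ at a fixed budget, and we have not treated budgets that grow with $d$, or running potential costs. Finally, priors with unknown coordinate scales would be a natural setting in which to look for optimality of AdaGrad or Adam.

\appendix

\section{The Filter in High Dimension}
\label{app:filter}

Unless stated otherwise, $C$ denotes constants depending only on $\xi$, and $C_T$ constants depending on $\xi$ and $T$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm. On any Hilbert space, define
\[
 \phi(y)=\big(\sqrt{c_p}\,y^{\otimes p}\big)_{p:\,c_p>0},\qquad
 \psi(y)=\big(\sqrt{pc_p}\,y^{\otimes(p-1)}\big)_{p:\,c_p>0},
\]
with values in direct sums of spaces of symmetric tensors. Then $\ip{\phi(y)}{\phi(y')}=\xi(\ip y{y'})$ and $\ip{\psi(y)}{\psi(y')}=\xi'(\ip y{y'})$. With $J_\nu=\int\psi\psi^*\,d\nu$, the Woodbury identity turns~\eqref{eq:explained} into
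\begin{equation}\label{eq:woodbury}
 A_\nu(y)=\xi'(|y|^2)-\ip{\psi(y)}{(I+J_\nu)^{-1}\psi(y)} .
\end{equation}
For an optimizer, we write $J_t$ and $A_t$ when $\nu$ is the occupation measure of $X$ on $[0,t]$. Differentiating in $t$ gives
\begin{equation}\label{eq:Adot}
 A_t(y)-A_s(y)=\int_s^t\ip{\psi(X_u)}{(I+J_u)^{-1}\psi(y)}^2\,du .
\end{equation}

We realize the loss as $f=d^{-1/2}\ip G\phi$, with $G$ a standard Gaussian vector. If $S(y)$ is the Jacobian of $\phi$ at $y$, then $\nabla f(y)=d^{-1/2}S(y)^*G$ and
\begin{equation}\label{eq:gram}
 S(y)^*S(y')=\xi'(\ip y{y'})I_d+\xi''(\ip y{y'})\,y'y^\top .
\end{equation}
Even for adaptive queries, the log-likelihood of~\eqref{eq:obs} is quadratic in $G$. Hence the law of $G$ given $\F_t$ is $N(\hat G_t,\Sigma_t)$, where
\begin{equation}\label{eq:filter}
 \Sigma_t=\Big(I+\int_0^tS(X_u)S(X_u)^*du\Big)^{-1},\qquad
 \hat G_t=\sqrt d\,\Sigma_t\int_0^tS(X_u)\,dY_u .
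\end{equation}
Moreover $d\hat G_t=\Sigma_tS(X_t)\,dB_t$ for an $\F$-Brownian motion $B$, so the quadratic covariation of $\hat G$ is $I-\Sigma_t$. This is the conditionally Gaussian Kalman filter \citep[Chapters 11--12]{liptser2001}. The posterior mean of the loss is $\hat f_t=d^{-1/2}\ip{\hat G_t}\phi$.

\begin{lemma}\label{lem:filter}
Fix $s\le t\le T$, and put $\Delta=d^{-1/2}(\hat G_t-\hat G_s)$ and $F=\hat f_t-\hat f_s=\ip\Delta\phi$. Let $y,e$ be $\F_s$-measurable points of the unit ball. Then
\begin{enumerate}
\item[(a)] $\E|\Delta|^4\le C(t-s)^2$;
\item[(b)] $\E F(y)=0$ and $\E F(y)^2+\E\ip{\nabla F(y)}e^2\le C/d$;
\item[(c)] $\E\big|\,|\nabla F(y)|^2-(A_t(y)-A_s(y))\big|\le C_T/\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\Sigma_uS(X_u)$ has norm at most $C$ and rank at most $d$. Thus (a) follows from the Burkholder--Davis--Gundy inequality. Part (b) follows from the martingale property and $\Sigma_s-\Sigma_t\preceq I$.

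For (c), consider the martingale $N_u=d^{-1/2}S(y)^*(\hat G_u-\hat G_s)$, for which $N_t=\nabla F(y)$. Its covariation rate is at most $(C/d)I_d$. By It\^o's formula,
\[
 |N_t|^2-d^{-1}\tr\big(S(y)^*(\Sigma_s-\Sigma_t)S(y)\big)=2\int_s^t\ip{N_u}{dN_u},
\]
and the right side has second moment at most $C_T/d$.

It remains to compute the trace. Let $\sum_i\tau_i\delta_{y_i}$ be the occupation measure up to a time $u$, and let $\mathbf S$ be the block row with entries $\sqrt{\tau_i}S(y_i)$. Put $\bar Q_{il}=\sqrt{\tau_i\tau_l}\,Q_{il}$ and $\bar k_i=\sqrt{\tau_i}\,k_i$, so that $|\bar k|\le C\sqrt T$. By~\eqref{eq:gram},
\[
 \|\mathbf S^*\mathbf S-\bar Q\otimes I_d\|_{\rm HS}\le CT,\qquad
 \|\mathbf S^*S(y)-\bar k\otimes I_d\|_{\rm HS}\le C\sqrt T,
\]
whatever the number of atoms. Also $I-\Sigma_u=\mathbf S(I+\mathbf S^*\mathbf S)^{-1}\mathbf S^*$ and $A_u(y)=\bar k^\top(I+\bar Q)^{-1}\bar k$. Both inverses have norm at most one, so the resolvent identity gives
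\[
 \|S(y)^*(I-\Sigma_u)S(y)-A_u(y)I_d\|_{\rm HS}\le C_T .
\]
The trace of this $d\times d$ matrix is at most $C_T\sqrt d$ in absolute value. Taking $u=s$ and $u=t$ proves (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:value}}
\label{app:value}

\subsection{From Optimizers to Plans}

\begin{proposition}\label{prop:reduction}
Fix an integer $r\ge T$ and put $\varepsilon=T/r$. For every admissible optimizer there is a random plan with budget $T$ and $H_r\subseteq\R^d$, whose total measure $\nu=\sum_j\nu_j$ satisfies $\|J_\nu-J_T\|\le C_T\varepsilon^{1/4}$, and for which
\[
 \E[-f(\hat x)]\le\E\J+C_T\varepsilon^{1/4}+o(1).
\]
Here $o(1)\to0$ as $d\to\infty$ with $r$ fixed, uniformly over optimizers.
\end{proposition}

Letting $d\to\infty$ and then $r\to\infty$ gives $\limsup_dV_d(T)\le V(T)$.

\begin{proof}
Let $t_j=j\varepsilon$, and let $\Delta_j,F_j$ be the increments of Lemma~\ref{lem:filter} on $[t_{j-1},t_j]$. Starting from $H_0=\{0\}$, obtain $H_j$ by adding the following vectors to $H_{j-1}$:
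\begin{itemize}
\item the top $r$ eigenvectors of $\int_0^{t_j}X_tX_t^\top dt$;
\item for each $p$, the top $r^2$ left singular vectors of the degree $p$ part of $\Delta_j$, viewed as a $d\times d^{p-1}$ matrix.
\end{itemize}
Then $H_j$ is $\F_{t_j}$-measurable, and its dimension is bounded independently of $d$. Let $P_j$ be the projection onto $H_j$, and put $x_j=P_j\hat x$ and $x=x_r$. For $t\in[t_{j-1},t_j)$, let $\tilde X_t=P_{j-1}X_t$, and let $\nu_j$ be the occupation measure of $\tilde X$ on this interval. Taking $b_j=a_j$ defines the plan.

\textbf{Expansion of the posterior mean.}
We have $\E f(\hat x)=\E\sum_jF_j(\hat x)$. The singular values that were not selected are at most $|\Delta_j|/r$. Replacing $\hat x$ by $x_j$ one tensor slot at a time therefore gives $|F_j(\hat x)-F_j(x_j)|\le C|\Delta_j|/r$. The Hessian of $F_j$ has norm at most $C|\Delta_j|$ on the ball, and $\sum_j|v_j|^2\le1$. Hence
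\[
 -\sum_jF_j(\hat x)\le\sum_j|F_j(x_{j-1})|+\sum_j|v_j|\,|\nabla F_j(x_{j-1})|+C\max_j|\Delta_j| .
\]
By Lemma~\ref{lem:filter}(a), the last term has mean at most $C(r\varepsilon^2)^{1/4}\le C_T\varepsilon^{1/4}$.

The point $x_{j-1}$ is not known at time $t_{j-1}$, but the space $H_{j-1}$ is. On that space, $F_j$ and $|\nabla F_j|^2-(A_{t_j}-A_{t_{j-1}})$ are polynomials of degree at most $2D$ in boundedly many variables. The supremum of such a polynomial on the ball is at most a constant times the sum of its absolute values on a fixed finite set, in any orthonormal coordinates. We choose the coordinates $\F_{t_{j-1}}$-measurably. By Lemma~\ref{lem:filter}(b,c), both suprema then tend to zero in $L^1$. Consequently
\begin{equation}\label{eq:expansion}
 \E[-f(\hat x)]\le\E\sum_j|v_j|\sqrt{\alpha_j}+C_T\varepsilon^{1/4}+o(1),\qquad
 \alpha_j=A_{t_j}(x_{j-1})-A_{t_{j-1}}(x_{j-1}).
\end{equation}

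\textbf{Projection of the queries.}
Let $\Pi_j$ be the direct sum of the tensor powers of $P_j$, so that $\Pi_j\psi(y)=\psi(P_jy)$. Put $\chi_t=\psi(X_t)-\psi(\tilde X_t)$. If $s\le t$ and $t\in[t_{j-1},t_j)$, then, since the projections are nested,
\[
 |\ip{\chi_s}{\chi_t}|=\big|\xi'(\ip{X_s}{X_t})-\xi'(\ip{X_s}{\tilde X_t})\big|\le C|\ip{X_s}{X_t-\tilde X_t}| .
\]
The vector $X_t-\tilde X_t$ is orthogonal to the top $r$ eigenvectors of $\int_0^{t_{j-1}}X_sX_s^\top ds$, a matrix of trace at most $T$. Splitting the integral at $t_{j-1}$ gives $\int_0^t\ip{X_s}{X_t-\tilde X_t}^2ds\le2\varepsilon$. Thus
\[
 \Big\|\int_0^T\chi_t\chi_t^*\,dt\Big\|^2\le\int_0^T\!\!\int_0^T\ip{\chi_s}{\chi_t}^2\,ds\,dt\le CT\varepsilon .
\]
Let $\tilde J_t=\int_0^t\psi(\tilde X_s)\psi(\tilde X_s)^*ds$. By the Cauchy--Schwarz inequality, $\|J_t-\tilde J_t\|\le C_T\varepsilon^{1/4}$ for all $t\le T$.

For $t\in[t_{j-1},t_j)$, the operator $\tilde J_t$ commutes with $\Pi_{j-1}$. So~\eqref{eq:Adot}, applied to $\tilde X$, gives
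\[
 a_j-a_{j-1}=\int_{t_{j-1}}^{t_j}\ip{\psi(X_t)}{(I+\tilde J_t)^{-1}\psi(x_{j-1})}^2dt .
\]
The same integral with $J_t$ in place of $\tilde J_t$ equals $\alpha_j$. By the triangle inequality in $L^2$,
\[
 |\sqrt{\alpha_j}-\sqrt{a_j-a_{j-1}}|\le C_T\varepsilon^{3/4}.
\]
Since $\sum_j|v_j|\le\sqrt{T/\varepsilon}$, the proposition follows from~\eqref{eq:expansion}.
\end{proof}

\subsection{From Plans to Optimizers}

Fix a plan and let $d\ge\dim H_r+2$. We may assume that $b_j=b_{j-1}$ whenever $v_j=0$, since deleting such increments preserves both feasibility and value. Let $t_j$ be the mass of $\nu_1+\dots+\nu_j$, and let $F_j=\hat f_{t_j}-\hat f_{t_{j-1}}$.

Suppose that an $\F_{t_{j-1}}$-measurable linear isometry $\iota:H_{j-1}\to\R^d$, with range $U_{j-1}$, has been defined. In round $j$, query each $\iota y$ for time $\nu_j(\{y\})$, and set
\[
 R_j=P_{U_{j-1}}^\perp\nabla\hat f_{t_j}(\iota x_{j-1}).
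\]
This agrees with~\eqref{eq:direction}, because the matrices~\eqref{eq:gram} for points of $U_{j-1}$ preserve $U_{j-1}$ and act as scalars on its complement. If $v_j\ne0$, choose a unit vector $e_j\perp U_{j-1}$ with
\[
 \ip{e_j}{R_j}=-\min\big\{|R_j|,\sqrt{b_j-b_{j-1}}\big\}
\]
and put $\iota v_j=|v_j|e_j$. If $v_j=0$, put $e_j=0$. Extend $\iota$ isometrically to $H_j$, sending the remaining new directions to vectors orthogonal to $R_j$. The output is $\hat x=\iota x$.

By~\eqref{eq:filter}, $\hat f_{t_j}$ is a linear combination of functions $\xi'(\ip\cdot y)\ip\cdot e$ with $y\in U_{j-1}$ and $e\in\R^d$. It is therefore affine along $U_{j-1}^\perp$. This gives two exact identities:
\begin{align}
 \hat f_{t_j}(\iota x_j)&=\hat f_{t_{j-1}}(\iota x_{j-1})+F_j(\iota x_{j-1})+|v_j|\ip{e_j}{R_j},\label{eq:descent}\\
 R_{j+1}&=\big(R_j-\ip{e_j}{R_j}e_j\big)+P_{U_j}^\perp\nabla F_{j+1}(\iota x_j).\label{eq:recursion}
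\end{align}
Since $\iota$ is an isometry, Lemma~\ref{lem:filter}(c) shows that $|\nabla F_{j+1}(\iota x_j)|^2\to a_{j+1}-a_j$ in probability. By part (b), this vector is asymptotically orthogonal to $U_j$ and to the first term of~\eqref{eq:recursion}. It follows by induction that $|R_j|^2\to a_j-b_{j-1}$ in probability. This limit is at least $b_j-b_{j-1}$, so $\ip{e_j}{R_j}\to-\sqrt{b_j-b_{j-1}}$ in probability, and these variables are bounded.

Finally, $\E F_j(\iota x_{j-1})=0$. Summing~\eqref{eq:descent} gives $\E[-f(\hat x)]\to\J$. Hence $\liminf_dV_d(T)\ge V(T)$, which completes the proof of Theorem~\ref{thm:value}.\qed

\section{Proof of the Lower Bounds in Theorem~\ref{thm:rate}}
\label{app:lower}

Define a measure $\mu$ on $(0,1]$ and a function $\Xi$ by
\[
 \mu(dq)=-w'(q)\,dq+w(1)\delta_1(dq),\qquad \Xi(q)=\int_0^qw(s)^{-2}ds .
\]
Then $w(q)=\mu([q,1])$. We have $\Xi\le\xi'$, with equality on the support of $\mu$. In the simple case this holds because $\xi'(q)/q$ is nonincreasing. In the rugged case $\Xi=\xi'$ on $[q_*,1]$, while on $[0,q_*)$ it is a tangent line lying strictly below the strictly convex function $\xi'$. By Fubini's theorem,
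\begin{equation}\label{eq:dual}
 \int\xi'\,d\mu=\int\Xi\,d\mu=\int_0^1\frac{ds}{w(s)}=\ALG .
\end{equation}

\subsection{The Loss Is an Integrated Estimation Error}

Given a plan, let $I_j=(q_{j-1},q_j]$. Embed $L^2[0,1]$ isometrically in a Hilbert space containing $H_r$, as follows. Send $\mathbf 1_{I_j}$ to $v_j$, and send the orthogonal complement of these indicators to new directions orthogonal to $H_r$. Let $x(q)$ be the image of $\mathbf 1_{[0,q]}$. With $\nu=\sum_j\nu_j$, the variance of $z(x(q))$ given all observations is
\begin{equation}\label{eq:rho}
 \rho(q)=\ip{\psi(x(q))}{(I+J_\nu)^{-1}\psi(x(q))} .
\end{equation}

\begin{lemma}\label{lem:dual}
Every plan satisfies $\ALG-\J\ge\frac12\int\rho\,d\mu$.
\end{lemma}

\begin{proof}
If $q>q_{j-1}$, the projection of $x(q)$ onto $H_{j-1}$ is $x_{j-1}$. The first $j$ rounds thus explain exactly $a_j$ of the variance $\xi'(q)$ of $z(x(q))$, and so $b_j\le\xi'(q)-\rho(q)$. Therefore
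\[
 \bar b(q):=\sum_{j:\,q_{j-1}<q}(b_j-b_{j-1})\le\xi'(q)-\rho(q).
\]
On a nonempty $I_j$, integrate the inequality $2\sqrt u\le1/w+wu$ with $u=(b_j-b_{j-1})/|I_j|$. This gives
\[
 2|v_j|\sqrt{b_j-b_{j-1}}\le\int_{I_j}\frac{dq}w+(b_j-b_{j-1})\,\mu((q_{j-1},1]),
\]
with the convention $0\cdot\infty=0$. Summing over $j$ yields $2\J\le\ALG+\int\bar b\,d\mu$, and~\eqref{eq:dual} finishes the proof.
\end{proof}

In the simple case $\mu=\xi'(1)^{-1/2}\delta_1$. With $\psi=\psi(x(1))$, the Cauchy--Schwarz inequality gives
\[
 \rho(1)\ge\frac{|\psi|^4}{\ip\psi{(I+J_\nu)\psi}}\ge\frac{\xi'(1)^2}{\xi'(1)+T\xi'(1)^2}=\frac{1-o(1)}T .
\]
This is the lower bound in part (i).

\subsection{Two Logarithms}

We identify a feature vector $h$ with the polynomial $h(y)=\ip h{\psi(y)}$, and write $|h|$ for its norm as a vector. Let $I$ be an interval, let $(s_k)$ be orthonormal in $L^2(I)$, and let $(h_k)$ be nonzero feature vectors. For any finite measure $\nu$ on the unit ball, the function~\eqref{eq:rho} satisfies
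\begin{equation}\label{eq:test}
 \int_I\rho(q)\,dq\ \ge\ \sum_k\frac{\big(\int_Is_k(q)\,h_k(x(q))\,dq\big)^2}{|h_k|^2+\int h_k^2\,d\nu}.
\end{equation}
Indeed, put $\Psi_k=\int_Is_k(q)\psi(x(q))\,dq$. By Bessel's inequality, the left side is at least $\sum_k\ip{\Psi_k}{(I+J_\nu)^{-1}\Psi_k}$. By the Cauchy--Schwarz inequality, the $k$-th term is at least $\ip{\Psi_k}{h_k}^2/\ip{h_k}{(I+J_\nu)h_k}$.

Now let the landscape be rugged. Fix finitely many intervals $I=[o_I,o_I+\ell_I]\subset(q_*,1]$ with disjoint interiors. For $k\ge1$, define functions supported on $I$ by
\[
 e_{I,k}(q)=\sqrt{2/\ell_I}\,\cos\frac{\pi k(q-o_I)}{\ell_I},\qquad
 s_{I,k}(q)=\sqrt{2/\ell_I}\,\sin\frac{\pi k(q-o_I)}{\ell_I}.
\]
We regard the $e_{I,k}$ as orthonormal vectors through the embedding. All of them are orthogonal to each unit vector $n_I=x(o_I)/\sqrt{o_I}$. Let $t\,g_I(s)$ attain $M_-(o_I)$. Then $g_I(\sqrt{o_I})=M_-(o_I)$, and $(1-s^2)g_I(s)^2\le1$ on $[-1,1]$. Define
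\[
 h_{I,k}(y)=\ip y{e_{I,k}}\,g_I(\ip y{n_I}).
\]
These are feature vectors with $|h_{I,k}|\le C$. For $q\in I$ we have $\ip{x(q)}{n_I}=\sqrt{o_I}$, and hence
\begin{equation}\label{eq:volterra}
 h_{I,k}(x(q))=M_-(o_I)\,\frac{\ell_I}{\pi k}\,s_{I,k}(q).
\end{equation}

A single query carries at most one unit of information about this whole family. To see this, take $|y|\le1$ and put $u=\sum_{I,k}\ip y{e_{I,k}}^2$. Then $u\le1-\ip y{n_I}^2$ for every $I$, so $u\,g_I(\ip y{n_I})^2\le1$. It follows that $\sum_{I,k}h_{I,k}(y)^2\le1$.

Keep the indices $k\le N=\lfloor T/\log T\rfloor$. Summed over $I$ and $k$, the denominators in~\eqref{eq:test} are then at most $T+O(N)$. Let $\mu_I=\min_I(-w')$. Combining~\eqref{eq:test}, \eqref{eq:volterra} and the inequality $\sum\alpha_i^2/\beta_i\ge(\sum\alpha_i)^2/\sum\beta_i$, we obtain
\[
 \int\rho\,d\mu\ \ge\ \frac{\Big(\sum_I\sqrt{\mu_I}\,M_-(o_I)\,\ell_I\sum_{k\le N}\frac1{\pi k}\Big)^2}{T+O(N)}
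 =(1-o(1))\frac{\log^2T}{\pi^2T}\Big(\sum_I\sqrt{\mu_I}\,M_-(o_I)\,\ell_I\Big)^2 ,
\]
uniformly over plans. Let the intervals finely partition $[q_*+\eta,1]$, and then let $\eta\to0$. Together with Lemma~\ref{lem:dual}, this gives the lower bound in part (ii). We have $C_->0$ because $M_-$ and $-w'$ are positive on $(q_*,1)$.\qed

\section{Proof of the Upper Bounds in Theorem~\ref{thm:rate}}
\label{app:upper}

\subsection{Grid Plans}

A \emph{grid plan} has $r=N$, $H_j=\R^j$ and $x=N^{-1/2}(1,\dots,1)$, so that $q_j=j/N$. Round $j+1$ samples in $H_j$. Let $\rho_j$ be the conditional variance of $z(x_j)$ after that round. Then $a_{j+1}=\xi'(q_j)-\rho_j\ge0$, and $\rho_j$ is at most the mean square error of any estimator of $z(x_j)$ available at that time.

Suppose that $\beta$ is Lipschitz and nondecreasing on $[0,1]$, with $\beta(0)=0$ and
\begin{equation}\label{eq:feasible}
 \beta(q_j)\le\xi'(q_j)-\rho_j\qquad(0\le j<N).
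\end{equation}
Then $b_{j+1}=\beta(q_j)$ is a feasible choice. The Cauchy--Schwarz inequality on each cell gives
\begin{equation}\label{eq:grid}
 \J\ge\int_0^{1-1/N}\sqrt{\beta'(q)}\,dq .
\end{equation}

Measurements are designed by Elfving's principle.

\begin{lemma}\label{lem:elfving}
Let $B$ be a compact subset of the unit ball of a Euclidean space $H$. Let $\Lambda$ be a linear functional on $\Pol(H)$ with $|\Lambda h|\le m\sup_B|h|$ for all $h$. Then $\Lambda h=\sum_i\alpha_ih(y_i)$ for at most $1+\dim\Pol(H)$ points $y_i\in B$, with $\sum_i|\alpha_i|\le m$. In particular, a budget $\tau$ suffices to observe $\Lambda z$ with independent centered noise of variance at most $m^2/\tau$.
\end{lemma}

\begin{proof}
By the separation theorem, $\Lambda$ lies in $m$ times the convex hull of the evaluations $\pm\delta_y$, $y\in B$. Carath\'eodory's theorem gives the representation. Giving $y_i$ the mass $\tau|\alpha_i|/\sum_l|\alpha_l|$ yields the variance bound.
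\end{proof}

We also need two derivative bounds that do not depend on the dimension. If $h\in\Pol(H)$ and $|h|\le1$ on the unit ball, then for $0<q\le1$ and $|y|^2\le q$,
\begin{equation}\label{eq:markov}
 |\nabla h(y)|\le C\sqrt{\xi''(q)},\qquad \|\nabla^2h(y)\|\le C\sqrt{\xi''(q)/q}.
\end{equation}
Indeed, restrict $h$ to subspaces of dimension at most three and use equivalence of norms. This bounds the first two derivatives of each homogeneous part by $C$ on the unit ball. Now use homogeneity, and the fact that $q^{p-2}\le C\xi''(q)$ whenever $p\ge2$ and $c_p>0$. In particular, $M_+\le C\sqrt{\xi''}$.

\subsection{Tracking with Power-Law Momentum}

\begin{lemma}\label{lem:tracking}
Fix $j_0\ge0$ and budgets $\tau_j>0$ for $j_0<j<N$. By spending $\tau_j$ in round $j+1$, a grid plan can estimate each $z(x_i)-z(x_{j_0})$, $j_0<i<N$, after round $i+1$, with independent centered noise of variance at most
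\[
 \sum_{j=j_0+1}^i\gamma_{i-j}^2\,\frac{m_j^2}{\tau_j},\qquad
 m_j=M_+(q_j)\sqrt{\frac{\log N}{\pi N}}+C\sqrt{\frac{\xi''(q_j)}N}.
\]
Here independence means independence from $z$ and from all other measurements.
\end{lemma}

\begin{proof}
The weights in~\eqref{eq:momentum} satisfy $\sum_k\gamma_kt^k=(1-t)^{-1/2}$. For $k\ge1$ they also satisfy $\gamma_k^2\le1/(\pi k)$ and $\gamma_{k-1}-\gamma_k=\gamma_{k-1}/(2k)$. On $\Pol(H_j)$, define
\[
 \Lambda_jh=\sum_{l=j_0+1}^j\gamma_{j-l}\big(h(x_l)-h(x_{l-1})\big).
\]
The convolution of $\gamma$ with itself is identically one, so
\[
 \sum_{j=j_0+1}^i\gamma_{i-j}\Lambda_jz=z(x_i)-z(x_{j_0}).
\]
By Lemma~\ref{lem:elfving}, it suffices to show that $|\Lambda_jh|\le m_j$ when $|h|\le1$ on the unit ball.

Write $h(y)=h(x_j)+\ip{\nabla h(x_j)}{y-x_j}+R(y)$. Then $\Lambda_jh=\ip{\nabla h(x_j)}u+\Lambda_jR$, where $u=\sum_{l=j_0+1}^j\gamma_{j-l}v_l$. We have $|u|^2\le(\pi^{-1}\log N+2)/N$. The component of $u$ along $x_j$ has length at most $(N\sqrt{q_j})^{-1}\sum_{k<j}\gamma_k\le C/\sqrt N$, and we bound its contribution by~\eqref{eq:markov}. The orthogonal component contributes at most $M_+(q_j)|u|$, as we see by restricting $h$ to a plane.

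For the remainder, \eqref{eq:markov} gives $|R(x_{j-k})|\le C\sqrt{\xi''(q_j)/q_j}\;k/N$. Summing by parts, with $k_0=j-j_0$,
\[
 |\Lambda_jR|\le\sum_{k=1}^{k_0-1}\frac{\gamma_{k-1}}{2k}|R(x_{j-k})|+\gamma_{k_0-1}|R(x_{j_0})|
 \le C\sqrt{\frac{\xi''(q_j)}{q_j}}\,\frac{\sqrt j}N=C\sqrt{\frac{\xi''(q_j)}N}. \qedhere
\]
\end{proof}

\subsection{Rugged Landscapes}

The next lemma converts an estimation error into a small delay along the ideal path. For a positive function $L$ on $[0,1]$, set
\[
 K(L)=\frac{L(0)}{w(0)}+\frac{L(1)}{w(1)}+\int_0^1L\cdot(1/w)'\,dq .
\]
The function $1/w$ is nondecreasing and absolutely continuous, and it may vanish at $0$.

\begin{lemma}\label{lem:delay}
Let the landscape be rugged. Fix a smooth $L>0$ and $\eta\in(0,1/4)$, with $\eta<q_*$ if $c_1>0$. Let $\kappa=1/D$ on $[0,\eta]$ and $\kappa=1-\eta$ on $(\eta,1]$. Suppose that, as $\theta\to0$, a family of grid plans satisfies
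\[
 \rho_j\le\theta\,\kappa(q_j)L(q_j)\,\xi''(q_j)+\mathbf 1_{\{c_1>0\}}\,o(\theta)
\]
uniformly in $j$. Then $(b_j)$ can be chosen so that $\ALG-\J\le\frac12\theta K(L)+O(\theta^2+1/N)$.
\end{lemma}

\begin{proof}
Let $s(q)=q-\theta L(q)$, which is increasing for small $\theta$, and put $\beta(q)=\Xi(\max\{s(q),0\})$. We check~\eqref{eq:feasible} at a grid point $q$. This is only needed when $s(q)>0$, and then $\beta(q)\le\xi'(s(q))$.
\begin{itemize}
\item If $q>\eta$, use $\xi'(q)-\xi'(s(q))=\theta L(q)\xi''(q)-O(\theta^2)$ and $\xi''(\eta)>0$.
\item If $q\le\eta$ and $c_1>0$, use that $\xi'-\Xi$ is bounded away from zero on $[0,\eta]$.
\item If $q\le\eta$ and $c_1=0$, use $q^{p-1}-s^{p-1}\ge(q-s)q^{p-2}$. It gives $\xi'(q)-\xi'(s(q))\ge\theta L(q)\xi''(q)/D$.
\end{itemize}
Changing variables from $q$ to $s$,
\[
 \int_0^1\sqrt{\beta'}\,dq=\int_0^{s(1)}\frac{(1-\theta L'(q(s)))^{-1/2}}{w(s)}\,ds
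 =\ALG-\theta\frac{L(1)}{w(1)}+\frac\theta2\int_0^1\frac{L'}w\,ds+O(\theta^2).
\]
Integrate by parts and apply~\eqref{eq:grid}.
\end{proof}

Let $m=M_+/\sqrt{\xi''}$, which is bounded and continuous on $(0,1]$. Fix $L$ and $\eta$ as in Lemma~\ref{lem:delay}. Choose a continuous $\tilde L$ between $L/(2D)$ and $(1-2\eta)L$, equal to the former on $[0,\eta]$ and to the latter on $[2\eta,1]$. Apply Lemma~\ref{lem:tracking} with $j_0=0$ and
\[
 \tau_j=(m(q_j)+\eta)^2/\tilde L(q_j),
\]
and spend $N/\log N$ on $z(0)$ in the first round. Note that $z(0)=0$ if $c_1=0$.

For large $N$, and $j\le i$, we have $m_j^2/\tau_j\le\xi''(q_i)\tilde L(q_j)\log N/(\pi N)$. Moreover,
\[
 \sum_{j\le i}\gamma_{i-j}^2\tilde L(q_j)\le(\tilde L(q_i)+o(1))\frac{\log N}\pi
\]
uniformly in $i$, because $\tilde L$ is continuous and the terms with $i-j>N/\log N$ sum to $O(\log\log N)$. The hypothesis of Lemma~\ref{lem:delay} therefore holds with $\theta=\log^2N/(\pi^2N)$. The total budget is $N\big(\int_0^1(m+\eta)^2/\tilde L\,dq+o(1)\big)$. Taking the largest $N$ that fits in budget $T$, and then letting $\eta\to0$, we find
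\begin{equation}\label{eq:product}
 \limsup_{T\to\infty}\frac T{\log^2T}\big(\ALG-V(T)\big)\le\frac1{2\pi^2}\,K(L)\int_0^1\frac{m^2}L\,dq .
\end{equation}

It remains to choose $L$. Let $\omega=(1/w)'$, and note that
\[
 Z:=\int_0^1m\sqrt\omega\,dq=\int_{q_*}^1M_+\sqrt{-w'}\,dq
\]
is finite, since $m$ is bounded and $\omega$ is integrable. Let $L_\delta$ be $m/\sqrt\omega$ truncated to $[\delta,1/\delta]$, with value $1/\delta$ where $\omega=0$. Then $\int L_\delta\,\omega\le Z+O(\delta)$ and $\int m^2/L_\delta\le Z+O(\delta)$. Approximate $L_\delta$ almost everywhere by smooth functions that take values in $[\delta,1/\delta]$ and equal $\delta$ at both endpoints. By dominated convergence, the infimum over $L$ of the right side of~\eqref{eq:product} is at most $Z^2/(2\pi^2)=C_+$. This is the upper bound in part (ii).

If $D=3$, every $h\in\Pol(\R^2)$ has degree at most two. Its odd part in the second variable has the form $t\,g(s)$, obeys the same bound on the disc, and has the same derivative $\partial_2$ at $(\sqrt q,0)$. Hence $M_+=M_-$. For $\xi(s)=s^3$ the extremal polynomial is $2st$, so $M_\pm(q)=2\sqrt q$. Also $w(q)=(6q)^{-1/2}$, and~\eqref{eq:constants} evaluates to $16/(9\sqrt6\,\pi^2)$.

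\subsection{Simple Landscapes}

Put $\lambda=\xi'(1)$, so that $\xi'(q)\ge\lambda q$ on $[0,1]$. Let $N=\lceil T^2\rceil$, $\theta=\log^4T/T$ and $j_1=\lfloor N(1-T^{-1/2})\rfloor$. We combine four groups of measurements:
\begin{itemize}
\item budget $T/\log T$ on $z(0)$ in the first round;
\item Lemma~\ref{lem:tracking} with $j_0=0$ and $\tau_j=T/(j\log^2T)$;
\item Lemma~\ref{lem:tracking} with $j_0=j_1$ and $\tau_j=T/((N-j_1)\log T)$;
\item the remaining budget, which is $(1-o(1))T$, on $z(x_{j_1})$ in round $j_1+1$.
\end{itemize}
Since $m_j^2\le C\log N/N$, the first two groups give $\rho_j\le C\theta q_j+\mathbf 1_{\{c_1>0\}}\theta$. Consequently $\xi'(q_j)-\rho_j\ge(\lambda-C'\theta)q_j$ for some constant $C'\ge1$ and large $T$. When $c_1>0$, we use here that $\xi'(q)-\lambda q\ge c_1/2$ for $q\le c_1/(2\lambda)$. The last two groups give, for $j\ge j_1$,
\[
 \rho_j\le\epsilon_T:=\frac{1+o(1)}T+C\frac{\log^3T}{T^{3/2}} .
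\]

Let $\beta(q)=(\lambda-C'\theta)q$ for $q\le q_{j_1}$, and continue it linearly to $\beta(1)=\lambda-\epsilon_T$. On the second piece $\beta(q)\le\lambda q-\epsilon_T$, since this holds at both endpoints. So~\eqref{eq:feasible} holds. Moreover $\beta'\to\lambda$ uniformly, and $\int(\beta'-\lambda)^2=O(\theta^2\sqrt T)=o(1/T)$. Expanding the square root in~\eqref{eq:grid} around $\lambda$ gives
\[
 \J\ge\sqrt\lambda-\frac{\epsilon_T}{2\sqrt\lambda}-o(1/T).
\]
This is the upper bound in part (i), and Theorem~\ref{thm:rate} is proved.\qed

\section{Proof of Theorem~\ref{thm:kinetic}}
\label{app:kinetic}

Constants in this appendix may also depend on $\sigma$.

\textbf{Lower bound.}
Theorems~\ref{thm:value} and~\ref{thm:rate}, with $T=n/\sigma^2$, give the bound $c\log^2n/n$. It remains to prove the bound $c(n^2\K)^{-1/3}$ for finite $\K$.

Take the random plan of Proposition~\ref{prop:reduction}, and construct $x(q)$ as in Appendix~\ref{app:lower}, with the new directions orthogonal to $\R^d$. Fix one interval $I\subset(q_*,1]$. Let $\rho$ now denote~\eqref{eq:rho} with the operator $J_T$ of the actual queries. This differs from the function for the plan by at most $C_T\varepsilon^{1/4}$, so Lemma~\ref{lem:dual} gives
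\begin{equation}\label{eq:kin}
 \ALG-\E[-f(\hat x)]\ge c\,\E\int_I\rho\,dq-C_T\varepsilon^{1/4}-o(1).
\end{equation}

Fix an integer $k\ge1$. Split the queries into at most $k$ consecutive groups of size at most $\lceil n/k\rceil$, and let $U$ be the span of the first queries of the groups. Each group has at most $n/k$ other queries, each at most $n/k$ steps after the first. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:width}
 \sum_i\dist(X_i,U)^2\le(n/k)^2\sum_{i<n}|X_{i+1}-X_i|^2 .
\end{equation}

The vectors in the span of $e_{I,1},\dots,e_{I,2k}$ that are orthogonal to $U$ form a space of dimension at least $k$. On this space, the map $u\mapsto\ip{x(\cdot)}u\in L^2(I)$ has singular values at least $\ell_I/(2\pi k)$. Choose $k$ pairs of right and left singular vectors $(u_l,s_l)$, and put $h_l(y)=\ip y{u_l}\,g_I(\ip y{n_I})$. Then, for $|y|\le1$,
\[
 |h_l|\le C,\qquad \int_Is_l(q)h_l(x(q))\,dq\ge\frac ck,\qquad \sum_lh_l(y)^2\le C\dist(y,U)^2 .
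\]
As in Appendix~\ref{app:lower}, \eqref{eq:test} gives $\int_I\rho\,dq\ge c/\big(k+\sum_i\dist(X_i,U)^2\big)$. By~\eqref{eq:width} and Jensen's inequality,
\[
 \E\int_I\rho\,dq\ge\frac c{k+n^2\K/k^2}.
\]
Choose $k=\lceil(n^2\K)^{1/3}\rceil$. In~\eqref{eq:kin}, let $d\to\infty$ and then $\varepsilon\to0$.

\textbf{Upper bound.}
We construct a grid plan from $n$ atoms of mass $\sigma^{-2}$, ordered so that their path has kinetic energy at most $\K$. The optimizer of Theorem~\ref{thm:value} then uses $n$ samples~\eqref{eq:minibatch}, and has the same energy. For a small constant $c'>0$, set
\[
 A=\min\big\{1,(c'\K\log^3n/n)^{1/6}\big\},\qquad \theta=\frac{\log^2n}{nA^2},
\]
and let $N$ be the largest power of two not exceeding $1/\theta$. Note that $\theta\to0$ as $n\to\infty$, uniformly in $\K\ge1$.

Consider a dyadic interval $(q_i,q_j]$ with $j<N$ and length $\ell\ge1/N$, and put $A_\ell=\max\{A,\sqrt\ell\}$. Let $B$ be the set of points of $\operatorname{span}(x_i,x_j)$ that lie in the unit ball and within distance $2A_\ell$ of $x_j$. Within that span, $B$ contains the ball of radius $A_\ell$ around $(1-A_\ell)x_j$, and both $x_i$ and $x_j$ are within $2A_\ell$ of this center. Rescaling and equivalence of norms give
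\[
 |h(x_j)-h(x_i)|\le C\frac{\sqrt\ell}{A}\sup_B|h| .
\]
We may insert a factor $\sqrt{\xi''(q_j)}$ on the right. If $c_2>0$, this factor is bounded below. If $\K=\infty$, then $A=1$, the set $B$ is the whole unit ball of the span, and~\eqref{eq:markov} applies. By Lemma~\ref{lem:elfving}, $z(x_j)-z(x_i)$ is a combination of $O(1)$ values of $z$ on $B$, with coefficients of total size at most $C\sqrt{\ell\,\xi''(q_j)}/A$.

Let $n_\ell=\lfloor c''n\ell/\log n\rfloor$ for a small constant $c''>0$. This tends to infinity, since $n\ell\ge\log^2n$. Round $j+1$ first moves the query point from $x_{j-1}$ to $x_j$ in $n_{1/N}$ equal steps. Then, for each dyadic interval ending at $q_j$, it visits the $O(1)$ points above and returns to $x_j$. It takes $n_\ell$ samples at each point, and $n_\ell$ equal steps along each straight leg. There are $O(\log n)$ dyadic lengths, so for small $c''$ this uses at most $n/2$ samples. All remaining samples are taken at the origin in the first round.

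Each dyadic increment ending at $q_j$ is estimated with variance at most $C\xi''(q_j)\log n/(nA^2)$. Every $z(x_j)-z(0)$ is a sum of at most $\log_2N$ increments that are measured, with independent noise, by round $j+1$. Hence
\[
 \rho_j\le C\theta\,\xi''(q_j)+\mathbf 1_{\{c_1>0\}}\,\frac{2\sigma^2}n .
\]
Lemma~\ref{lem:delay}, with $L$ a large constant, gives
\[
 \ALG-\J\le C\theta\le C\Big(\frac{\log^2n}n+\frac{\log n}{(n^2\K)^{1/3}}\Big).
\]
Finally, each interval of length $\ell$ contributes $O(A_\ell^2/n_\ell)$ to the kinetic energy. The total is at most
\[
 C\sum_\ell\frac1\ell\cdot\frac{(A^2+\ell)\log n}{n\ell}\le C(N^2A^2+N)\frac{\log n}n\le C\Big(\frac{nA^6}{\log^3n}+\frac1{\log n}\Big),
\]
where $C$ does not depend on $c'$. This is at most $\K$ when $c'$ is small and $n$ is large.\qed

\end{document}
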